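# An Order Threshold for Direct Data-Driven Estimator Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many states an estimator needs in order to perform well on all linear systems consistent with noisy data. The plant has $n$ states and $p$ measured outputs. The benchmark is the best worst-case $\mathcal H_\infty$-norm of linear time-invariant (LTI) estimators of any order. For $2\le p\le n/2+1$, we construct data on which every estimator with fewer than $np-p+1$ states misses this benchmark by an arbitrarily large factor. This includes nonlinear and time-varying estimators with continuous state updates. Conversely, under a small-gain condition that the existing synthesis also needs, a semidefinite program yields an estimator with $np$ states whose loss is bounded in terms of the dimensions and the small-gain margin alone. For strictly causal estimation and $2\le p\le n+1$, the threshold is exactly $np$.

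## I. INTRODUCTION

Direct data-driven methods give guarantees for an unknown plant by giving them for every system that explains the data [2]. Brändle and Allgöwer [1] describe this set exactly in a form suited to estimation, and compute an estimator of plant order from a semidefinite program (SDP). An extension to instantaneous noise bounds is given in [3]. Since the set description in [1] is exact, any improvement of the guarantee has to come from the estimator. This raises the question of how large such an improvement can be, and which estimators attain it.

For a known plant, an estimator of plant order suffices [4]. For uncertain plants, higher orders are known to help. Geromel and Korogui [5] design $\mathcal H_2$ filters with an instance-dependent optimality certificate, and Frezzatto et al. [6] design $\mathcal H_\infty$ filters of more than plant order, both for polytopic uncertainty. Dynamic multipliers [7] and basis expansions [8] also lead to larger filters. However, we know of no result that determines the order at which the loss of performance becomes bounded.

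The closest lower bounds come from output regulation. There, the internal model principle forces a robust regulator to contain one copy of the exosystem per regulated output [9]. See [10] for restricted perturbation classes and [11] for dimension obstructions in nonlinear regulation. These results concern asymptotic rejection of persistent signals, whereas our plants are stable and only a gain bound is required.

In this work, we show that the threshold is essentially $np$, in the ranges of $p$ stated above. The lower bound is a quantitative internal model argument: the uncertainty lets each of the $n$ plant modes leak into each measurement channel, and the estimator has to remember every leak. The upper bound, valid under a small-gain condition, replaces the consistent set by one known system whose entries share a denominator of degree $n$. With a logarithmic factor more states, the loss against the best LTI estimator becomes independent of the dimensions.

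## II. NOTATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm of a matrix or the $\ell_2$-norm of a signal, and $\|\cdot\|_F$ for the Frobenius norm. Signals are zero at negative times. The standard basis vectors are $e_i$, and $F_{\bullet i}$ is the $i$-th column of $F$. Transfer matrices are real, proper and rational in $\lambda$, with $\mathcal H_\infty$-norm $\|\cdot\|_\infty$. Stability refers to the open unit disc.

## III. DATA-DRIVEN ESTIMATION PROBLEM

We consider the system
$$x_{k+1}=Ax_k+Bw_k,\quad z_k=C_zx_k+D_zw_k,\quad y_k=Cx_k+Dw_k,\quad x_0=0,$$
with $x_k\in\mathbb R^n$, $w_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. Only $C_z$ and $D_z$ are known. As in [1], offline data satisfy
$$X_+=[A\;B]Z+W,\quad Y=[C\;D]Z+V,\quad W^\top Q_1W\preceq R_1,\quad V^\top Q_2V\preceq R_2,\tag{1}$$
where the columns of $Z$ are samples of $(x,w)$, and $W,V$ are unknown noise matrices.

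**Assumption 1.** The matrix $Z$ has full row rank, $Q_i,R_i\succ0$, and (1) has a solution with strict inequalities.

By [1, Corollary 1], the consistent systems are then exactly
$$[A\;B]=[A_0\;B_0]+L_1\Delta_1U_1,\qquad [C\;D]=[C_0\;D_0]+L_2\Delta_2U_2,\tag{2}$$
where $\Delta_1,\Delta_2$ are real constant matrices with $\|\Delta_i\|\le1$. The center and the invertible matrices $L_i,U_i$ are computed from the data. With $\Psi=(\lambda I-A_0)^{-1}$, define
$$\begin{bmatrix}G&H_1\\T_1&M_1\\T_2&M_2\end{bmatrix}=\begin{bmatrix}\left[\begin{smallmatrix}C_z&D_z\\C_0&D_0\end{smallmatrix}\right]\\U_1\\U_2\end{bmatrix}\begin{bmatrix}\Psi B_0&\Psi L_1\\I&0\end{bmatrix},\qquad H_2=\begin{bmatrix}0\\L_2\end{bmatrix}.\tag{3}$$
The signals $u_i=\Delta_iU_i(x,w)$ satisfy $u_i=\Delta_i(T_iw+M_iu_1)$. Hence, the transfer matrix from $w$ to $(z,y)$ is
$$G_\Delta=G+H_2\Delta_2T_2+(H_1+H_2\Delta_2M_2)(I-\Delta_1M_1)^{-1}\Delta_1T_1.\tag{4}$$

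**Assumption 2.** The matrix $A_0$ is stable and $\rho:=\|M_1\|_\infty<1$.

By the small-gain theorem, all consistent systems are then stable. Assumption 2 holds whenever the SDP of [1, Theorem 4] is feasible for (2). Indeed, feasibility at level $\gamma$ provides an estimator with state $\xi$ and output $\hat z$, a positive definite quadratic form $\mathcal V$, and $\sigma_1,\sigma_2>0$ such that
$$\mathcal V(x_+,\xi_+)-\mathcal V(x,\xi)+\sum_{i=1}^2\sigma_i\big(|U_i(x,w)|^2-|u_i|^2\big)+\tfrac1\gamma|z-\hat z|^2-\gamma|w|^2<0\tag{5}$$
for all nonzero $(x,\xi,u_1,u_2,w)$. Setting $w=0$ and $u_2=0$ gives the strict bounded real inequality for $M_1$.

An *estimator with $\nu$ states* is a recursion
$$\xi_{k+1}=f_k(\xi_k,y_k),\qquad \hat z_k=h_k(\xi_k,y_k),\qquad \xi_k\in\mathbb R^\nu,$$
with fixed $\xi_0$, continuous $f_k$ and arbitrary $h_k$. It may depend on the offline data in any way. Continuity rules out storing several numbers in the digits of one.

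We treat two classes at once. In class $d=1$, the estimate may depend on $y_k$, as in [1]. In the strictly causal class $d=0$, it may not. The gain $J(E)$ of an estimator $E$ is the infimum of all $\gamma$ such that $\|z-\hat z\|\le\gamma\|w\|$ for all $w\in\ell_2$ and all systems (2). The benchmark $\gamma_{\rm lin}$ is the infimum of $J$ over all stable LTI estimators of class $d$ and of any finite order.

## IV. ANALYSIS

In this section, we construct data on which estimators of low order fail. Let $p\ge2$, $n\ge1+d$ and
$$q=\min\{p-1,\lfloor n/(1+d)\rfloor\}.$$
Let $\Pi$ be the cyclic shift, $\Pi e_i=e_{i+1}$ with indices modulo $n$, and set
$$L=[\,e_1\;\;e_{1+(1+d)}\;\cdots\;e_{1+(q-1)(1+d)}\,],\qquad C_*=(\Pi^dL)^\top.$$
Thus $C_*=L^\top$ for $d=0$, while $C_*L=0$ and $C_*\Pi=L^\top$ for $d=1$.

The center $(A_0,B_0,C_0,D_0)$ has the input $w=(\omega,v)\in\mathbb R\times\mathbb R^q$ and is given by
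$$x_{k+1}=r\Pi x_k+e_1\omega_k,\qquad y_k=(\omega_k,\;y_k',\;0),\qquad y'_k=C_*x_k+\epsilon v_k,\qquad z_k=x_k.\tag{6}$$
The zero block pads $y_k$ to length $p$. For an integer $\ell\ge1$, the parameters satisfy
$$r=1-\frac1{4n\ell},\qquad 0<\epsilon\le\frac{1-r}3.$$

We use the noise bounds $\|W\|\le\epsilon$ and $\|V\|\le\epsilon$. For $\theta\in(0,1)$, we take the data
$$Z=[\,I\;\;0\;\;0\,],\quad X_+=\big[\,[A_0\;B_0]\;\;\;\epsilon\sqrt{1-\theta^2}(I-LL^\top)\;\;\;0\,\big],\quad Y=\big[\,[C_0\;D_0]\;\;\;0\;\;\;\epsilon\sqrt{1-\theta^2}I_p\,\big].$$
The center satisfies both bounds strictly, so Assumption 1 holds. Expanding $WW^\top\preceq\epsilon^2I$ and $VV^\top\preceq\epsilon^2I$ gives (2) with
$$L_1=\epsilon\big(LL^\top+\theta(I-LL^\top)\big),\qquad L_2=\epsilon\theta I,\qquad U_1=U_2=I.\tag{7}$$
Since $\|\Psi\|_\infty=1/(1-r)$, Assumption 2 holds with $\rho\le\epsilon/(1-r)\le1/3$.

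These data are separate samples, as in the numerical example of [1]. The same set also arises from a single noise-free trajectory of (6) with $Z$ of full row rank, by choosing $Q_i=L_i^{-2}$ and $R_i$ with $ZR_i^{-1}Z^\top=I$.

We first show that a gain of order $\epsilon$ is attainable, however close $r$ is to one. The estimator predicts the perturbation by its value one period earlier, as in repetitive control [12].

**Lemma 1.** *For fixed $\ell,\epsilon$ and all sufficiently small $\theta>0$, there is a stable LTI estimator $E$ of class $d$ with $J(E)<11n\epsilon$.*

*Proof.* First, set $\theta=0$ in (7). The systems (2) are then (6) with the additional term $Lu_k$ in the state equation, where $u=\epsilon\Delta(x,w)$ and $\|\Delta\|\le1$. We have
$$\|u\|\le\frac{\epsilon}{1-r}(\|w\|+\|u\|)+\epsilon\|w\|\le\frac{2\|w\|+\|u\|}3,$$
so $\|u\|\le\|w\|$. For a signal $s$, let $(\mathcal Ds)_k=s_k-r^ns_{k-n}$. Since $\Pi^n=I$,
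$$(\mathcal Dx)_k=\sum_{i=1}^n(r\Pi)^{i-1}(e_1\omega_{k-i}+Lu_{k-i}),$$
and hence $\|\mathcal Dx\|\le2n\|w\|$. The constant matrix $\Delta$ commutes with $\mathcal D$, which gives
$$\|\mathcal Du\|\le\epsilon(2n+2)\|w\|\le4n\epsilon\|w\|.$$

Next, we reconstruct past states. The matrix $\Omega=r(I-LL^\top)\Pi$ satisfies $\|\Omega\|\le1$. Moreover, $\Omega^n=0$, because every basis vector is shifted to $e_1$ within $n$ steps. From $x_k=LL^\top x_k+\Omega x_{k-1}$, we get $x_k=\sum_{i=0}^{n-1}\Omega^iLL^\top x_{k-i}$. In addition, $r^{-d}y'_{k+d}=L^\top x_k+\epsilon r^{-d}v_{k+d}$. Therefore,
$$\bar x_k:=r^{-d}\sum_{i=0}^{n-1}\Omega^iLy'_{k-i+d}\qquad\text{satisfies}\qquad\|x-\bar x\|\le2n\epsilon\|w\|.$$

Let $\chi_k=x_k-r\Pi x_{k-1}-e_1\omega_{k-1}=Lu_{k-1}$, and let $\bar\chi_k=\bar x_k-r\Pi\bar x_{k-1}-e_1\omega_{k-1}$. The estimator
$$\hat z_k=r\Pi\bar x_{k-1}+e_1\omega_{k-1}+r^n\bar\chi_{k-n}$$
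has a finite impulse response and uses $y$ only up to time $k-1+d$. Its error is
$$x_k-\hat z_k=r\Pi(x-\bar x)_{k-1}+r^n(\chi-\bar\chi)_{k-n}+L(\mathcal Du)_{k-1},$$
with norm at most $3\|x-\bar x\|+\|\mathcal Du\|\le10n\epsilon\|w\|$.

Finally, (4) is uniformly continuous in $(\theta,\Delta_1,\Delta_2,\lambda)$ on the compact set $\theta\in[0,1]$, $\|\Delta_i\|\le1$, $|\lambda|=1$. The gain thus stays below $11n\epsilon$ for small $\theta>0$. ∎

For the lower bound, we use the Borsuk–Ulam theorem: a continuous map from the unit sphere of a Euclidean space to a Euclidean space of smaller dimension takes the same value at two antipodal points. Its use against continuous encodings is classical in approximation theory [13].

**Theorem 1.** *Let $d\in\{0,1\}$, $p\ge2$, $n\ge1+d$, and let $q$ be as above. For all $\kappa,\rho_0>0$, there are $\gamma>0$ and data satisfying Assumptions 1 and 2, with $z=x$, $m=q+1$ and $\rho\le\rho_0$, such that*

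1. *$\gamma_{\rm lin}<\gamma$;*
2. *every estimator $E$ of class $d$ with fewer than $n+q(n-d)$ states has $J(E)>\kappa\gamma$.*

*Proof.* Set $\Gamma=11n\kappa$, choose $\ell$ with $\sqrt\ell>28(1+\Gamma)^{n+1}$, and let $t=n\ell$. The $t$-step controllability Gramian of $(r\Pi,e_1)$ is at least $\ell r^{2t}I\succeq\frac\ell2I$. Choose $\epsilon$ so small that $\epsilon/(1-r)\le\min\{\rho_0,1/3\}$ and that the $t$-step Gramian of $(r\Pi+\epsilon L\Delta,e_1)$ is at least $\frac\ell4I$ for all $\Delta\in\mathbb R^{q\times n}$ with $\|\Delta\|\le1$. Then choose $\theta$ by Lemma 1 and put $\gamma=11n\epsilon$. This proves the first claim.

Now suppose that an estimator with $\nu<n+q(n-d)$ states has gain at most $\kappa\gamma=\Gamma\epsilon$.

First, we find two trajectories that lead to the same estimator state. Consider the sphere
$$\{(\eta,\Delta)\in\mathbb R^n\times\mathbb R^{q\times n}:\ |\eta|^2+\|\Delta\|_F^2=1\}.$$
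To each point, assign the consistent system $(r\Pi+\epsilon L\Delta,B_0,C_0,D_0)$. Up to time $t-1$, apply $v=0$ and the minimum-energy input $\omega$ that reaches
$$x_t=\Lambda(e_1+\epsilon\eta),\qquad \Lambda:=\sqrt\ell/4.$$
The Gramian bound gives $\|\omega\|\le2\Lambda\cdot2/\sqrt\ell=1$. This input, and hence $\xi_t$, depends continuously on $(\eta,\Delta)$.

Apply the Borsuk–Ulam theorem to $\xi_t$ if $d=0$, and to $(\xi_t,C_*\eta)$ if $d=1$. Since $\nu+dq<n+qn$, we obtain two points $\pm(\eta,\Delta)$ with the same $\xi_t$. For $d=1$, we also obtain $C_*\eta=0$.

Continue both trajectories with $\omega=0$ and write them as $x^\pm_{t+j}=\Lambda(\alpha_j\pm\epsilon\beta_j)$. Then $\alpha_0=e_1$, $\beta_0=\eta$, and
$$\alpha_{j+1}=r\Pi\alpha_j+\epsilon^2L\Delta\beta_j,\qquad \beta_{j+1}=r\Pi\beta_j+L\Delta\alpha_j.\tag{8}$$

Second, we bound $b:=\sum_{j=0}^n|\beta_j|$ from above. Fix $j\in\{0,\dots,n\}$. Choose $v^\pm_{t+i}=\mp\Lambda C_*\beta_i$ for $0\le i<j+d$, and zero afterwards. This leaves the plant states unchanged and makes the two measurements equal at these times. Both runs therefore produce the same $\hat z_{t+j}$, so one of them has an error of at least $\Lambda\epsilon|\beta_j|$. The gain bound yields
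$$\Lambda\epsilon|\beta_j|\le\Gamma\epsilon\Big(1+\Lambda\sum_{0\le i<j+d}|C_*\beta_i|\Big).$$
For $d=0$, we have $|C_*\beta_i|\le|\beta_i|$. For $d=1$, we have $C_*\beta_0=0$ and $C_*\beta_i=rL^\top\beta_{i-1}$ for $i\ge1$. In both cases,
$$|\beta_j|\le\Gamma\Big(\frac1\Lambda+\sum_{0\le i<j}|\beta_i|\Big).$$
The bracket grows by a factor of at most $1+\Gamma$ per step. Hence,
$$b\le(1+\Gamma)^{n+1}/\Lambda<1/7.$$

Last, we bound $b$ from below. For $0\le j<n$, equation (8) gives
$$|\alpha_j-r^je_{j+1}|\le\epsilon^2b,\qquad|\Delta\alpha_j|\le|\beta_{j+1}|+|\beta_j|.$$
Using $r^j\ge1/2$ and $n\epsilon^2\le1$, we get
$$\tfrac12\|\Delta\|_F\le\sum_{j=0}^{n-1}r^j|\Delta e_{j+1}|\le2b+n\epsilon^2b\le3b.$$
Together with $|\eta|\le b$, this implies $1\le|\eta|+\|\Delta\|_F\le7b$, a contradiction. ∎

Note that Theorem 1 concerns the actual gain on time-invariant plants. For $n,p\ge2$, no choice of multiplier, Lyapunov function or continuous adaptation law can remove the gap while the estimator keeps $n$ states.

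## V. ESTIMATOR DESIGN

Now we show that $np$ states are enough. To do so, we first estimate the worst case in (4) by four products of norms. For $|\lambda|=1$ and a complex row vector $g$, let $J_g=\max_\Delta|gG_\Delta|$ and
$$c_0=|gG|,\quad c_1=|gH_1|\,\|T_1\|,\quad c_2=|gH_2|\,\|T_2\|,\quad c_3=|gH_2|\,\|M_2\|\,\|T_1\|,$$
with all transfer matrices evaluated at $\lambda$.

**Lemma 2.** *Under Assumptions 1 and 2,*
$$(1-\rho)J_g\le(1-\rho)(c_0+c_2)+c_1+c_3,\tag{9}$$
$$c_0\le J_g,\qquad c_1\le4J_g,\qquad c_2\le2J_g,\qquad c_3\le8J_g.\tag{10}$$

*Proof.* Inequality (9) follows from (4) and $\|(I-\Delta_1M_1)^{-1}\|\le1/(1-\rho)$. Taking $\Delta_1=0$ and $\Delta_2=0$ gives $c_0\le J_g$.

Let $u_i,v_i$ be real unit vectors. Subtracting the two instances of (4) with $\Delta_1=0$ and $\Delta_2=\pm u_2v_2^\top$ gives
$$|gH_2u_2|\,|v_2^\top T_2|\le J_g.$$
Next, take $\Delta_i=s_iu_iv_i^\top$ with signs $s_i=\pm1$. With $\mu=v_1^\top M_1u_1$, we have $|\mu|<1$ and $(I-\Delta_1M_1)^{-1}\Delta_1=\Delta_1/(1-s_1\mu)$. Averaging $s_1gG_\Delta$ and $s_1s_2gG_\Delta$ over the signs shows that
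$$|gH_1u_1|\,|v_1^\top T_1|\qquad\text{and}\qquad|gH_2u_2|\,|v_2^\top M_2u_1|\,|v_1^\top T_1|$$
are at most $|1-\mu^2|J_g\le2J_g$.

Splitting a vector into real and imaginary parts shows that $\max_u|Fu|\ge\|F\|/\sqrt2$ for every complex matrix $F$, where $u$ ranges over real unit vectors. Applying this twice gives $\max_{u,v}|v^\top Fu|\ge\|F\|/2$. Maximizing the three products now yields (10). ∎

The next lemma concerns a known system. The sufficiency of the observer structure is standard, cf. [4]. We include the argument because it also bounds the order.

**Lemma 3.** *Let $P$ be a transfer matrix with outputs $(z,y)$ whose entries have a common stable denominator of degree $\bar n$. If a stable LTI estimator $E$ of class $d$ achieves $\|[I\;\;{-E}]P\|_\infty<\gamma$, then so does one with at most $\bar np$ states. It can be computed from an SDP.*

*Proof.* Realize each column of $P$ in companion form, to get
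$$x_+=\mathcal Ax+\mathcal Bw,\qquad z=\mathcal C_zx+\mathcal D_zw,\qquad y=\mathcal C_yx+\mathcal D_yw.$$
The matrix $\mathcal A$ is block diagonal with identical blocks, so its minimal polynomial has degree at most $\bar n$.

Let $E=(A_E,B_E,C_E,D_E)$. By the bounded real lemma, there is a positive definite quadratic form $\mathcal V$, with matrix $\left[\begin{smallmatrix}S&S_{12}\\S_{12}^\top&S_{22}\end{smallmatrix}\right]$, such that
$$\mathcal V(x_+,\xi_+)-\mathcal V(x,\xi)+|z-\hat z|^2<\gamma^2|w|^2$$
for all nonzero $(x,\xi,w)$. Set $\xi=0$ and $K=-S^{-1}S_{12}B_E$. Completing the square in $\mathcal V(x_+,B_Ey)$ gives
$$(x_+-Ky)^\top S(x_+-Ky)-x^\top Sx+|z-D_Ey|^2<\gamma^2|w|^2\tag{11}$$
for all nonzero $(x,w)$. This is the bounded real inequality for the error dynamics of the observer
$$\hat x_+=\mathcal A\hat x+K(y-\mathcal C_y\hat x),\qquad\hat z=\mathcal C_z\hat x+D_E(y-\mathcal C_y\hat x).$$
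The observer is therefore stable, of class $d$, and achieves a norm below $\gamma$. Started at zero, its state stays in the invariant subspace spanned by the columns of $K,\mathcal AK,\dots,\mathcal A^{\bar n-1}K$. Restricting to this subspace leaves at most $\bar np$ states.

By a Schur complement, (11) is a linear matrix inequality in $S\succ0$, $SK$, $D_E$ and $\gamma^2$, with $D_E=0$ for $d=0$. ∎

It remains to find one system $P$ that represents the whole set (2).

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $d\in\{0,1\}$ and $\gamma>\gamma_{\rm lin}$. Then SDPs of size polynomial in the dimensions yield stable LTI estimators of class $d$ with*

1. *at most $np$ states and $J(E)\le\dfrac{23\sqrt{nm}}{1-\rho}\,\gamma$;*
2. *at most $(3\lceil\log_2(n+m)\rceil+1)\,np$ states and $J(E)\le\dfrac{28}{1-\rho}\,\gamma$.*

*Proof.* For a stable LTI estimator, $J(E)$ is the supremum of $J_g$ over $|\lambda|=1$ and $g=g_0[I\;\;{-E(\lambda)}]$ with $|g_0|=1$. Suppose that $P$ satisfies
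$$\kappa_-J_g\le|gP|\le\kappa_+J_g\quad\text{for all }g\text{ and all }|\lambda|=1.\tag{12}$$
Then $\kappa_-J(E)\le\|[I\;\;{-E}]P\|_\infty\le\kappa_+J(E)$ for all such $E$. Hence, Lemma 3 applies at the level $\kappa_+\gamma$ and yields an estimator with gain at most $(\kappa_+/\kappa_-)\gamma$. We give two choices of $P$. Throughout, $a(\lambda)=\det(\lambda I-A_0)$.

For the first claim, take $P=[\sqrt n\,G\;\;P_1\;\;\sqrt n\,P_2\;\;P_3]$. The columns of $P_1,P_2,P_3$ are, respectively,
$$\begin{aligned}&(H_1)_{\bullet i}(T_1)_{jl}-(M_1)_{ji}\,G_{\bullet l},\\&(H_2)_{\bullet i'}(T_2)_{j'l},\\&(H_2)_{\bullet i'}\big[(M_2)_{j'i}(T_1)_{jl}-(M_1)_{ji}(T_2)_{j'l}\big],\end{aligned}$$
with one column for each value of the indices that occur.

The subtracted terms cancel the double poles. Indeed, the entries of $P_1$ and the brackets in $P_3$ are, up to sign, $2\times2$ minors of the block matrix in (3). Any $2\times2$ submatrix has the form $D'+C'\Psi B'$, and
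$$a(\lambda)\det(D'+C'\Psi B')=\det\begin{bmatrix}\lambda I-A_0&-B'\\C'&D'\end{bmatrix}$$
is a polynomial of degree at most $n$. Since $H_2$ is constant, $a$ is a common denominator of $P$.

Define $\bar c_i$ as $c_i$, but with Frobenius norms of the matrices. The $T_i$ have $m$ columns and the $M_i$ have $n$ columns. Thus $c_i\le\bar c_i$,
$$\bar c_1\le\sqrt m\,c_1,\qquad\bar c_2\le\sqrt m\,c_2,\qquad\bar c_3\le\sqrt{nm}\,c_3,$$
and $\|M_1\|_F\le\rho\sqrt n$. Summing squares over the column indices and using the triangle inequality gives
$$|gP_2|=\bar c_2,\qquad\big||gP_1|-\bar c_1\big|\le\rho\sqrt n\,c_0,\qquad\big||gP_3|-\bar c_3\big|\le\rho\sqrt n\,\bar c_2.$$
Inserting this into (9), with $1-\rho+\rho\sqrt n\le\sqrt n$, we get
$$(1-\rho)J_g\le\sqrt n\,|gG|+|gP_1|+\sqrt n\,|gP_2|+|gP_3|\le2|gP|.$$
By (10), the four blocks of $gP$ have norms at most $1$, $5$, $2$ and $10$ times $\sqrt{nm}\,J_g$. So (12) holds with $\kappa_-=(1-\rho)/2$ and $\kappa_+=\sqrt{130\,nm}$. The claim follows from $2\sqrt{130}<23$.

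For the second claim, let $\tau=\lceil\log_2(n+m)\rceil$. Each $F\in\{T_1,T_2,M_2\}$ has full column rank on the unit circle, since $L_1$, $U_i$ and $\Psi$ are invertible there. Put $t_i=\operatorname{tr}\big((F^*F)^i\big)>0$. By the Cauchy–Schwarz inequality, the ratios $t_i/t_{i-1}$ are nondecreasing. Since $t_0\le2^\tau$,
$$\|F\|^2\ge t_\tau/t_{\tau-1}\ge(t_\tau/t_0)^{1/\tau}\ge\|F\|^2/2.$$
Both $|a|^{2\tau}t_\tau$ and $|a|^{2\tau}t_{\tau-1}$ are positive cosine polynomials of degree at most $n\tau$. By the Fejér–Riesz theorem, each is the squared modulus of a real stable polynomial of degree $n\tau$. The quotient of these two factors is a stable scalar transfer function $\phi_F$ with
$$\|F\|/\sqrt2\le|\phi_F|\le\|F\|\quad\text{for }|\lambda|=1.$$
Now take
$$P=[\,G\;\;\;\phi_{T_1}H_1\;\;\;\phi_{T_2}H_2\;\;\;\phi_{M_2}\phi_{T_1}H_2\,],$$
which has a common denominator of degree $(3\tau+1)n$. By (9) and Cauchy–Schwarz, $(1-\rho)J_g\le\sqrt{1+2+2+4}\,|gP|=3|gP|$. By (10), $|gP|\le\sqrt{85}\,J_g$. The claim follows from $3\sqrt{85}<28$. ∎

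We now combine both theorems. Let $\nu_d(n,p)$ be the least $\nu$ with the following property. For every $m$, there is a finite $\kappa$ such that, for all problems of dimensions $(n,m,p)$ satisfying Assumptions 1 and 2 with $\rho\le1/2$ and all $\gamma>\gamma_{\rm lin}$, some estimator of class $d$ with at most $\nu$ states has $J(E)\le\kappa\gamma$.

**Corollary 1.** *We have*
$$\nu_0(n,p)=np\quad\text{for }2\le p\le n+1,$$
$$np-p+1\le\nu_1(n,p)\le np\quad\text{for }2\le p\le n/2+1.$$
*For $n\ge2$, the inequality $\nu_d(n,p)\le n$ holds if and only if $p=1$. All three statements remain true if only LTI estimators are admitted.*

*Proof.* Theorem 2 gives $\nu_d\le np$ with LTI estimators. For $p\ge2$, Theorem 1 gives $\nu_d\ge n+q(n-d)$. In the displayed ranges, $q=p-1$. For all $n,p\ge2$, we have $q(n-d)\ge1$. ∎

## VI. EXAMPLE

The proof of Theorem 1 uses very light damping because it covers all nonlinear estimators. In this section, we show that the bound $\gamma_{\rm SDP}$ certified by [1, Theorem 4] already loses a factor proportional to the time constant $1/(1-r)$.

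Take the data of Section IV with $d=1$ and $\theta$ as in Lemma 1. Summing (5) shows that $\gamma_{\rm SDP}$ also bounds the gain under the time-varying perturbation $u_{1,k}=\pm|x_k|e_1$, $u_2=0$. With $v=0$, this perturbation gives
$$x_{k+1}=r\Pi x_k+e_1\omega_k\pm\epsilon|x_k|e_1.$$
Since $C_*e_1=0$, the sign at time $k$ does not affect $\hat z_{k+1}$. We can thus choose the signs successively so that $|x_{k+1}-\hat z_{k+1}|\ge\epsilon|x_k|$, and hence $\gamma_{\rm SDP}\|\omega\|\ge\epsilon\|x\|$.

Moreover, $\|\Psi e_1\omega\|\le(1+\frac{\epsilon}{1-r})\|x\|\le2\|x\|$. The entries of $\Psi(1)e_1$ sum to $1/(1-r)$, so $\|\Psi e_1\|_\infty\ge1/(\sqrt n(1-r))$. Together with Lemma 1, this yields
$$\gamma_{\rm SDP}\ge\frac{\epsilon}{2\sqrt n\,(1-r)}\ge\frac{\gamma_{\rm lin}}{22\,n^{3/2}(1-r)}.$$

For instance, take $n=4$ and $p=2$, the dimensions of the example in [1]. For $r=0.9999$, the certified bound is more than $56$ times the gain of the explicit estimator of Lemma 1. By Corollary 1, a bounded loss over all data of these dimensions with $\rho\le1/2$ requires at least seven states, and eight suffice.

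## VII. CONCLUSION

In this work, we showed that for $n,p\ge2$ the guarantee of [1] can be improved by an arbitrarily large factor on the same data, and that no estimator of plant order with continuous state updates can keep the loss bounded. Under the small-gain condition, $np$ states do keep it bounded. This order is exact for strictly causal estimators when $2\le p\le n+1$. With feedthrough and $2\le p\le n/2+1$, our bounds differ by $p-1$ states, and we have not closed this gap. The factors in Theorem 2 are not claimed to be optimal, and they compare only with linear estimators.

## REFERENCES

[1] F. Brändle and F. Allgöwer, "A system parameterization for direct data-driven estimator synthesis," *IEEE Control Systems Letters*, vol. 9, 2025. arXiv:2410.10681.

[2] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Automatic Control*, vol. 67, 2022.

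[3] F. Brändle and F. Allgöwer, "Data-driven estimator synthesis with instantaneous noise," arXiv:2504.08299, 2025.

[4] K. M. Nagpal and P. P. Khargonekar, "Filtering and smoothing in an $H^\infty$ setting," *IEEE Trans. Automatic Control*, vol. 36, 1991.

[5] J. C. Geromel and R. H. Korogui, "$H_2$ robust filter design with performance certificate via convex programming," *Automatica*, vol. 44, pp. 937–948, 2008.

[6] L. Frezzatto, M. de Oliveira, R. C. L. F. Oliveira, and P. L. D. Peres, "Robust non-minimal order filter and smoother design for discrete-time uncertain systems," *Int. J. Robust and Nonlinear Control*, vol. 27, pp. 661–678, 2017.

[7] C. W. Scherer and İ. E. Köse, "Robustness with dynamic IQCs: An exact state-space characterization of nominal stability with applications to robust estimation," *Automatica*, vol. 44, 2008.

[8] P. Seiler, B. Vanek, J. Bokor, and G. J. Balas, "Robust $H_\infty$ filter design using frequency gridding," in *Proc. American Control Conference*, 2011.

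[9] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[10] P. Laakkonen and L. Paunonen, "Reduced order internal models in the frequency domain," arXiv:1610.05517, 2016.

[11] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," arXiv:2010.08794, 2020.

[12] S. Hara, Y. Yamamoto, T. Omata, and M. Nakano, "Repetitive control system: A new type servo system for periodic exogenous signals," *IEEE Trans. Automatic Control*, vol. 33, 1988.

[13] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, 1989.
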